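\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Shape differentiability from a single saddle point]
{Shape differentiability of Lagrangians from a single saddle point
and application to Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The minimum of a geometry-dependent quadratic energy under a linear
cone constraint is studied in Hilbert spaces.
Kovtunenko and Ohtsuka proved that it is shape differentiable
when the deformation maps the dual cones bijectively.
We give a short proof of their theorem which uses neither solutions
nor multipliers of the perturbed problems.
One algebraic identity shows that, up to a quadratic error,
the perturbed minimum equals the perturbed Lagrangian
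at the unperturbed saddle point.
The estimate is applied to the Stokes problem with mixed or
pure Dirichlet boundary conditions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Our purpose is an elementary proof of the theorem of Kovtunenko and
Ohtsuka \cite[Theorem~2.2]{KO} on the shape derivative of the
{\em optimal value}
\begin{equation}\label{OV}\tag{OV}
m(t)=\inf\bigl\{\langle\tfrac12Aw-f,w\rangle_{\Omega_t}\;\big\vert\;
w\in V(\Omega_t),\ Bw\ge0\bigr\},
\end{equation}
where $\Omega_t$ is a moving domain, $A$ is coercive, and $B$ is surjective.

Constraints of this form describe contact and incompressibility.
When a change of variables preserves the admissible cone, the derivative
is given by the result of Hinterm\"uller and Kovtunenko \cite{HK}.
The theorem of \cite{KO} asks only that the dual cone be preserved,
and so it covers divergence-free fields. It states that
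\begin{equation}\label{SD}\tag{SD}
m'(t)=\tfrac{d}{ds}\mathcal{L}_s(u_t,\lambda_t)\big\vert_{s=0},
\end{equation}
where $(u_t,\lambda_t)$ is the saddle point in $\Omega_t$, and
$\mathcal{L}_s$ is the Lagrangian in $\Omega_{t+s}$ pulled back to $\Omega_t$.

The proof in \cite{KO} takes a saddle point of each perturbed problem,
bounds these points uniformly, extracts and identifies a weak limit,
proves strong convergence of the primal and then of the dual component,
and passes to the limit in the saddle point inequalities.
The minimax theorem of Correa and Seeger \cite{CS}, used for shapes in
\cite{DZ,GGK}, has convergence of perturbed solutions among its hypotheses,
so this remains to be proved when the theorem is applied.
For equality constraints, the method of Ito, Kunisch and Peichl \cite{IKP}
relies on a continuity estimate for the perturbed states, and that of
Sturm \cite{St} on a limit condition for averaged adjoint states.

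In Section~\ref{sec2} we dispense with this stability analysis.
Keeping the multiplier $\lambda_t$ fixed, we prove the
{\em quadratic estimate}
\begin{equation}\label{QE}\tag{QE}
m(t+s)=\mathcal{L}_s(u_t,\lambda_t)+{\rm O}(s^2),
\end{equation}
of which \eqref{SD} is an immediate consequence.
Both inequalities in \eqref{QE} are read from one identity.
For the lower bound we complete a square. For the upper bound we insert
one explicit competitor, at which the perturbed constraint takes
the old value $Bu_t$.
No perturbed problem is solved, and no subsequence or weak limit occurs.
The only outside facts used are the projection, separation and
bounded inverse theorems in Hilbert space, and the Neumann series.

The ingredients are classical.
Estimating an optimal value from above along a feasible path and from
below through the Lagrangian is a standard scheme of perturbation theory,
see Lempio and Maurer \cite{LM} and Bonnans and Shapiro \cite[Chapter~4]{BS}.
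Restoring feasibility by means of surjectivity goes back to Lyusternik,
Graves \cite{Gr} and Robinson \cite{Ro}.
Our upper bound is close to \cite[Lemma~2.15]{St}, which follows ideas of
\cite{IKP} and assumes the existence of a feasible path.
The contribution here is to observe that for \eqref{OV} the path can be
written down with exact complementarity, while the lower bound holds at
all feasible points at once. The scheme then needs no information about
perturbed minimizers.

In Section~\ref{sec3} the estimate is applied to the Stokes problem.

\section{Shape derivative of the optimal value under cone constraints}\label{sec2}

Fix $t\in\mathbb{R}$, and let sets $\Omega_\tau\subset\mathbb{R}^d$ be given
for $\tau$ near $t$. Each of them carries real Hilbert spaces
$V(\Omega_\tau)$ and $H(\Omega_\tau)$, bounded linear operators
\[
A:V(\Omega_\tau)\to V^\star(\Omega_\tau),\qquad
B:V(\Omega_\tau)\to H(\Omega_\tau),
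\]
and a functional $f\in V^\star(\Omega_\tau)$.
The duality pairings of the two spaces are denoted by
$\langle\cdot,\cdot\rangle_{\Omega_\tau}$ and $(\cdot,\cdot)_{\Omega_\tau}$.
We take $A$ symmetric, which is no restriction (see Remark~\ref{rem1}).
The notation $\zeta\ge0$ means that $\zeta$ lies in a given closed convex
cone of $H(\Omega_\tau)$. Equality constraints correspond to the cone $\{0\}$.

The {\em primal} and {\em dual cones} are
\begin{align*}
K(\Omega_\tau)&=\{v\in V(\Omega_\tau)\mid Bv\ge0\},\\
K^\star(\Omega_\tau)&=\{\mu\in H^\star(\Omega_\tau)\mid
(\mu,\zeta)_{\Omega_\tau}\ge0\ \ \forall\zeta\ge0\}.
\end{align*}
By the separation theorem,
\begin{equation}\label{sep}
\zeta\ge0\quad\Longleftrightarrow\quad
(\mu,\zeta)_{\Omega_\tau}\ge0\quad\forall\mu\in K^\star(\Omega_\tau).
\end{equation}
The {\em energy}, its {\em optimal value}, and the {\em Lagrangian} are
\begin{gather*}
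\mathcal{E}(v;\Omega_\tau)=\langle\tfrac12Av-f,v\rangle_{\Omega_\tau},\qquad
m(\tau)=\inf_{v\in K(\Omega_\tau)}\mathcal{E}(v;\Omega_\tau),\\
\mathcal{L}(v,\mu;\Omega_\tau)=\mathcal{E}(v;\Omega_\tau)-(\mu,Bv)_{\Omega_\tau}.
\end{gather*}

When the domain is omitted from the notation, it is $\Omega_t$.
On this domain we assume, with some $c_A>0$, that
\begin{equation}\label{hyp}
\langle Aw,w\rangle\ge c_A\|w\|^2\quad\forall w\in V,\qquad B(V)=H.
\end{equation}
Inverting the restriction of $B$ to $(\ker B)^\perp$ gives a bounded
{\em right inverse} $R:H\to V$, so that $BR=I$.

The following standard fact defines the pair that enters the shape
derivative. We prove it for completeness.

\begin{theorem}\label{theo1}
Under \eqref{hyp}, there is exactly one
$(u_t,\lambda_t)\in V\times K^\star$ such that
\begin{equation}\label{sp}
\mathcal{L}(u_t,p)\le\mathcal{L}(u_t,\lambda_t)\le\mathcal{L}(w,\lambda_t)
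\quad\forall(w,p)\in V\times K^\star.
\end{equation}
This {\em saddle point} is characterized by the {\em optimality conditions}
\begin{equation}\label{kkt}
Au_t-f=B^\star\lambda_t,\qquad Bu_t\ge0,\qquad(\lambda_t,Bu_t)=0,
\end{equation}
and $m(t)=\mathcal{E}(u_t)=\mathcal{L}(u_t,\lambda_t)$.
\end{theorem}

\begin{proof}
By convexity, the right inequality in \eqref{sp} is equivalent to the first
condition in \eqref{kkt}. The left one is equivalent to the other two:
take $p=0$ and $p=2\lambda_t$, and use \eqref{sep}.

The energy has a unique minimizer $u_t$ over $K$, namely the projection of
$A^{-1}f$ onto $K$ in the scalar product $\langle A\cdot,\cdot\rangle$.
As $K$ is a convex cone, $g=Au_t-f$ is nonnegative on $K$ and vanishes at $u_t$.
Hence $g$ vanishes on the subspace $\ker B\subset K$, which contains
$w-RBw$ for every $w\in V$. Thus $g=B^\star\lambda_t$ with
$\lambda_t=R^\star g$. Moreover,
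$(\lambda_t,\zeta)=\langle g,R\zeta\rangle\ge0$ for $\zeta\ge0$, and
$(\lambda_t,Bu_t)=\langle g,u_t\rangle=0$. This proves existence.

Any saddle point $(u,\lambda)$ satisfies $u\in K$ and
$\mathcal{E}(u)=\mathcal{L}(u,\lambda)\le\mathcal{L}(w,\lambda)\le\mathcal{E}(w)$
for $w\in K$. So $u=u_t$ and $\lambda=R^\star(Au-f)=\lambda_t$.
\end{proof}

\subsection{Shape sensitivity with a fixed multiplier}\label{sec2.1}

For small $|s|$, let $\phi_s:\Omega_t\to\Omega_{t+s}$ be a
{\em change of coordinates}, with $\phi_0={\rm id}$.
As in \cite{KO}, composition with $\phi_s$ is assumed to give bijections
\begin{subequations}\label{tr}
\begin{equation}\label{tra}
V(\Omega_{t+s})\to V,\qquad K^\star(\Omega_{t+s})\to K^\star,
\end{equation}
and to transform the data by the rules
\begin{equation}\label{trb}
\begin{aligned}
\langle Av,\chi\rangle_{\Omega_{t+s}}
&=\langle A_s(v\circ\phi_s),\chi\circ\phi_s\rangle,\\
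(\mu,Bv)_{\Omega_{t+s}}&=(\mu\circ\phi_s,B_s(v\circ\phi_s)),\\
\langle f,v\rangle_{\Omega_{t+s}}&=\langle f_s,v\circ\phi_s\rangle
\end{aligned}
\end{equation}
\end{subequations}
for $v,\chi\in V(\Omega_{t+s})$ and $\mu\in K^\star(\Omega_{t+s})$.
Here $A_s:V\to V^\star$ and $B_s:V\to H$ are bounded linear operators,
and $f_s\in V^\star$. In particular, $A_s$ is symmetric.
The last assumption is that, as $s\to0$,
\begin{equation}\label{exp}
\begin{gathered}
A_s=A+sA^1+{\rm o}(s),\qquad B_s=B+sB^1+{\rm o}(s),\\
f_s=f+sf^1+{\rm o}(s)
\end{gathered}
\end{equation}
in norm, with bounded linear $A^1,B^1$ and $f^1\in V^\star$. We write
\begin{gather*}
\mathcal{E}_s(w)=\langle\tfrac12A_sw-f_s,w\rangle,\qquad
\mathcal{L}_s(w,p)=\mathcal{E}_s(w)-(p,B_sw),\\
\delta_s=\|A_s-A\|+\|B_s-B\|+\|f_s-f\|.
\end{gather*}

\begin{theorem}\label{theo2}
Assume \eqref{hyp} and \eqref{tr}. If $\delta_s\le c_A/2$ and
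$\delta_s\|R\|\le1/2$, then
\begin{equation}\label{est}
|m(t+s)-\mathcal{L}_s(u_t,\lambda_t)|\le C\delta_s^2,
\end{equation}
where $C$ depends only on the problem in $\Omega_t$.
Under \eqref{exp}, the {\em shape derivative} therefore exists and equals
\begin{equation}\label{der}
\lim_{s\to0}\frac{m(t+s)-m(t)}{s}
=\langle\tfrac12A^1u_t-f^1,u_t\rangle-(\lambda_t,B^1u_t).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{tr}, and by \eqref{sep} on both domains, $v\in K(\Omega_{t+s})$
if and only if $B_s(v\circ\phi_s)\ge0$. Hence
\[
m(t+s)=\inf\{\mathcal{E}_s(u_t+h)\mid h\in V,\ B_s(u_t+h)\ge0\}.
\]
The residual $r_s=A_su_t-f_s-B_s^\star\lambda_t$ has norm
${\rm O}(\delta_s)$, because $Au_t-f-B^\star\lambda_t=0$.
Expanding the quadratic function $\mathcal{E}_s$, we find for all $h\in V$
\begin{equation}\label{id}
\mathcal{E}_s(u_t+h)-\mathcal{L}_s(u_t,\lambda_t)
=(\lambda_t,B_s(u_t+h))+\langle r_s,h\rangle+\tfrac12\langle A_sh,h\rangle.
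\end{equation}

{\em Lower bound.} If $B_s(u_t+h)\ge0$, the first term on the right of
\eqref{id} is nonnegative. Since $\|A_s-A\|\le c_A/2$, the sum of the
other two is at least
\[
-\|r_s\|\,\|h\|+\tfrac{c_A}{4}\|h\|^2\ge-\|r_s\|^2/c_A\ge-C\delta_s^2.
\]

{\em Upper bound.} By the Neumann series, $B_sR=I+(B_s-B)R$ has an inverse
of norm at most $2$. Choose
\[
h=R(B_sR)^{-1}(B-B_s)u_t.
\]
Then $\|h\|={\rm O}(\delta_s)$ and $B_s(u_t+h)=Bu_t\ge0$.
The first term on the right of \eqref{id} is now $(\lambda_t,Bu_t)=0$,
and the other two are ${\rm O}(\delta_s^2)$. This proves \eqref{est}.

Finally, \eqref{exp} gives $\delta_s={\rm O}(s)$ and
\[
\mathcal{L}_s(u_t,\lambda_t)=m(t)
+s\bigl(\langle\tfrac12A^1u_t-f^1,u_t\rangle-(\lambda_t,B^1u_t)\bigr)+{\rm o}(s),
\]
so \eqref{der} follows from \eqref{est}.
\end{proof}

\begin{remark}\label{rem1}
Theorem~\ref{theo2} contains \cite[Theorem~2.2]{KO} and its version for
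equality constraints \cite[Corollary~2.2]{KO}.
There \eqref{hyp} is assumed on every $\Omega_\tau$, so that
$m(\tau)=\mathcal{E}(u_\tau;\Omega_\tau)$ for the minimizer $u_\tau$,
and the right side of \eqref{der} is denoted by
$\mathcal{L}^1(u_t,\lambda_t;\Omega_t)$.
We have not used the further assumptions of \cite{KO} that the bounds are
uniform in $t$, that $B_s$ is surjective, and that $V^\star$ and $H$ are
transported bijectively.
If $A$ is not symmetric, replace $A$, $A_s$, $A^1$ by their symmetric parts.
This preserves the hypotheses, the energies, the saddle point,
and both sides of \eqref{der}.
\end{remark}

Since \eqref{est} does not rely on \eqref{exp}, it is enough to
differentiate one scalar function.

\begin{corollary}\label{cor1}
Assume \eqref{hyp}, \eqref{tr} and $\delta_s={\rm o}(|s|^{1/2})$.
If $s\mapsto\mathcal{L}_s(u_t,\lambda_t)$ is differentiable at $s=0$,
then $m$ is differentiable at $t$ and \eqref{SD} holds.
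\end{corollary}

\section{Example: shape derivative of the Stokes energy}\label{sec3}

Let $\Omega_t\subset\mathbb{R}^d$, $d\ge2$, be a bounded connected
Lipschitz domain with outward normal $n$.
Let $\Gamma^D_t\subset\partial\Omega_t$ have positive surface measure;
it may be the whole boundary.
We consider $\Omega_{t+s}=\phi_s(\Omega_t)$, where
\begin{equation}\label{flow}
\phi_s={\rm id}+s\Lambda_s,\quad
\sup_s\|\Lambda_s\|_{W^{1,\infty}(\mathbb{R}^d;\mathbb{R}^d)}<\infty,\quad
\lim_{s\to0}\|\Lambda_s-\Lambda\|_{L^\infty}=0.
\end{equation}
These maps are bi-Lipschitz for small $|s|$.
By Gronwall's inequality they include the flow of any {\em velocity}
$\Lambda\in W^{1,\infty}_{\rm loc}$, cut off far from $\Omega_t$,
for which $\Lambda_s=\frac1s\int_0^s\Lambda\circ\phi_\sigma\,d\sigma$.

Let $V$ consist of the fields in $H^1(\Omega_t;\mathbb{R}^d)$ that vanish on
$\Gamma^D_t$. The no-slip part of the boundary moves with the domain, that is,
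$V(\Omega_{t+s})=\{w\circ\phi_s^{-1}\mid w\in V\}$.
For a force $f\in H^1_{\rm loc}(\mathbb{R}^d;\mathbb{R}^d)$,
the {\em Stokes problem} has the optimal value
\begin{equation}\label{stokes}
m(\tau)=\inf\Bigl\{\int_{\Omega_\tau}\bigl(\tfrac12|\nabla v|^2-f\cdot v\bigr)dx
\;\Big\vert\; v\in V(\Omega_\tau),\ {\rm div}\,v=0\Bigr\},
\end{equation}
where $\nabla v=(\partial v_i/\partial x_j)_{i,j=1}^d$.
Thus $B={\rm div}$, the cone is $\{0\}$, and $K^\star=H^\star$.
Coercivity follows from the Poincar\'e inequality.

To choose $H$, recall that on a bounded connected Lipschitz domain the
divergence maps $H^1_0(\Omega_t;\mathbb{R}^d)$ onto the space
$L^2_0(\Omega_t)$ of square integrable functions with zero mean
\cite[Chapter~I, Corollary~2.4]{GR}.

If $V=H^1_0(\Omega_t;\mathbb{R}^d)$, we take $H(\Omega_\tau)=L^2_0(\Omega_\tau)$
and represent its dual as $L^2(\Omega_\tau)/\mathbb{R}$.
Composition with $\phi_s$ preserves constants, so it is a bijection of
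these quotient spaces.

Otherwise we take $H(\Omega_\tau)=H^\star(\Omega_\tau)=L^2(\Omega_\tau)$.
Some $w\in V$ then has a nonzero trace, so
$\int_{\partial\Omega_t}\eta w_in_j\,dS\ne0$ for some indices $i,j$ and
some smooth function $\eta$. With $e_j$ the $j$-th unit vector, the field
$\eta w_ie_j$ lies in $V$ and its divergence has nonzero mean.
Hence ${\rm div}\,V=L^2(\Omega_t)$.

In both cases \eqref{hyp} and \eqref{tra} hold, and Theorem~\ref{theo1}
provides the flow velocity $u_t$ and the pressure $\lambda_t$.

\begin{theorem}\label{theo3}
Under \eqref{flow}, the optimal value \eqref{stokes} has the
{\em shape derivative}
\begin{multline}\label{sder}
m'(t)=\int_{\Omega_t}\Bigl(
\bigl(\tfrac12|\nabla u_t|^2-f\cdot u_t\bigr){\rm div}\,\Lambda
-\nabla u_t:(\nabla u_t\nabla\Lambda)\\
+\lambda_t\,{\rm tr}(\nabla u_t\nabla\Lambda)
-u_t\cdot(\nabla f)\Lambda\Bigr)dx.
\end{multline}
\end{theorem}

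\begin{proof}
Put $G_s=(\nabla\phi_s)^{-1}$ and $J_s=\det\nabla\phi_s$.
A change of variables gives \eqref{trb} with
\begin{gather*}
\langle A_sw,z\rangle=\int_{\Omega_t}(\nabla w\,G_s):(\nabla z\,G_s)\,J_s\,dx,\\
B_sw=J_s\,{\rm tr}(\nabla w\,G_s),\qquad f_s=J_s\,(f\circ\phi_s).
\end{gather*}
In the pure Dirichlet case $B_s$ does map into $L^2_0(\Omega_t)$, because
the integral of $B_sw$ equals
$\int_{\Omega_{t+s}}{\rm div}(w\circ\phi_s^{-1})\,dy=0$.
From \eqref{flow} we have
\begin{gather*}
G_s=I-s\nabla\Lambda_s+{\rm O}(s^2),\quad
J_s=1+s\,{\rm div}\,\Lambda_s+{\rm O}(s^2)\quad\text{in }L^\infty(\Omega_t),\\
f\circ\phi_s=f+s(\nabla f)\Lambda+{\rm o}(s)\quad\text{in }L^2(\Omega_t).
\end{gather*}
The last expansion is clear for smooth $f$. It extends by density, since
the maps ${\rm id}+\sigma s\Lambda_s$, $0\le\sigma\le1$, are uniformly
bi-Lipschitz, whence
$\|f\circ\phi_s-f\|_{L^2(\Omega_t)}\le C|s|\,\|\nabla f\|_{L^2(D)}$
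for a fixed open ball $D\supset\overline{\Omega_t}$.

It follows that $\delta_s={\rm O}(s)$. Since ${\rm div}\,u_t=0$, it also
follows that $(\mathcal{L}_s(u_t,\lambda_t)-m(t))/s$ equals, up to
${\rm o}(1)$, the integral in \eqref{sder} with $\nabla\Lambda_s$ and
${\rm div}\,\Lambda_s$ in place of $\nabla\Lambda$ and ${\rm div}\,\Lambda$.
These quantities are multiplied by fixed integrable functions, and
\eqref{flow} implies $\nabla\Lambda_s\to\nabla\Lambda$ $\star$-weakly in
$L^\infty$. Corollary~\ref{cor1} now gives \eqref{sder}.
\end{proof}

For mixed boundary conditions this is \cite[Theorem~3.1]{KO}.
For the pure Dirichlet condition it gives \cite[Corollary~3.1]{KO}
without the restriction $\det\nabla\phi_s=1$.
We do not claim differentiability in the latter case as new:
for Navier--Stokes flow under variations of a Lipschitz domain it was
obtained by another method in \cite{BFLS}.

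\section{Conclusion}\label{sec4}

The shape derivative of a cone-constrained quadratic energy can be justified
from the unperturbed saddle point alone.
Bijection of the dual cones moves the constraint to the reference domain,
coercivity of $A$ gives the lower bound in \eqref{est}, and surjectivity
of $B$ gives the upper bound.
As the error is quadratic in the perturbation of the data, only the
Lagrangian at one fixed pair has to be differentiated.

\end{document}
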